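\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\C}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\title{How Much Randomness Does It Take to Jam a Dirty Paper?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the mutual information game on the Gaussian dirty paper channel when the jammer's strategy is public and only a random seed is secret. The value for long blocks is determined in three settings. If the decoder knows the state, a jammer of power $\Lambda$ needs $\frac12\log(1+\Lambda/N)$ nats of randomness per symbol to do its full damage, where $N$ is the noise power. If the decoder does not know the state and the jammer knows it exactly, a seed with $\lceil 1+\Lambda/N\rceil$ values for the \emph{entire block} is necessary and sufficient, and we find the value for every seed size. If neither knows the state, the value at every seed rate is given by a single-letter variational formula, which becomes explicit for a sufficiently strong state. Thus, when randomness is scarce, the state is useful to the jammer, and revealing it to the decoder strictly raises the value.
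\end{abstract}

\section{Introduction}
This paper concerns the randomness that a jammer needs in order to disrupt writing on dirty paper. Costa~\cite{costa} showed that Gaussian interference known to the encoder does not reduce the capacity of a Gaussian channel. Budkuley, Dey and Prabhakaran~\cite{bdp14} added a jammer who also knows this interference, or state. They analysed two zero sum games: the \emph{Costa game}, in which the decoder does not see the state, and the \emph{Side Information (SI) game}, in which it does. They found that the two games have the same value, and that the equilibrium jammer makes no use of the state.

That jammer draws fresh Gaussian noise for every symbol. We ask what happens when it cannot. Our jammer publishes its strategy and keeps only a seed secret. Without a seed it is harmless, since the encoder can treat its signal as more dirt. With an unlimited seed it attains the value found in~\cite{bdp14}. Between these extremes both findings of~\cite{bdp14} fail.

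In the SI game, the jammer needs a number of random bits proportional to the block length, whether or not it knows the state. In the Costa game, a jammer who knows the state needs only a bounded number. If it is no stronger than the channel noise, one coin toss per block is enough. It takes the rest of its randomness from the state, which the decoder cannot see, and uses the coin to hide from the encoder how it does so. Even a jammer who is blind to the state gains from its presence, because the dirt prevents the decoder from recognising the jamming signal. As the state power grows, each bit of this jammer's seed removes one bit from the value, until the value of~\cite{bdp14} is reached.

The value in~\cite{bdp14} was later shown to be the randomized coding capacity of an arbitrarily varying channel~\cite{bdp17}. There the users do not know the jamming strategy, and deterministic jammers are as good as random ones. Sarwate and Gastpar~\cite{sg} limit the randomness of the users. Players with limited entropy have been studied in repeated games~\cite{no,gv}, and the replacement of randomization by a continuous observation goes back to~\cite{dww}. In our setting the opponent shares that observation. Bloch and Kliewer~\cite{bk} showed that limited entropy restricts the Gaussian noise that a cooperative jammer can simulate. Our result for the SI game is an elementary benchmark in that spirit.

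For the Costa game, the closest work is on carbon copying onto dirty paper~\cite{kelw,rs}, where one of several prescribed Gaussian interferences is present. We borrow superposition coding and the use of correlated noises in the converse from~\cite{kelw}. Here the interferences are arbitrary functions of one state, and the jammer optimizes over them. For the blind jammer we use the principle that a randomly coded interferer is either decoded or acts as noise~\cite{bek}. Since our user moves after seeing the jammer's codebook, we need this principle for all user strategies at once. We obtain it from codebooks with small Fourier bias, an idea used for expanders~\cite{ar} and for encryption~\cite{ds}.

Section~\ref{sec:model} describes the games and collects some tools. Section~\ref{sec:main} states the results, Section~\ref{sec:analysis} proves them, and Section~\ref{sec:conclusion} concludes.

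\section{System Model and Problem Description}\label{sec:model}
\subsection{The Dirty Paper Setup with a Seeded Jammer}
The decoder receives
\[
Y=X+S+J+Z\in\R^n,
\]
where $S\sim\mathcal N(0,QI)$ is the state and $Z\sim\mathcal N(0,NI)$ is independent noise. The user and jammer powers are $P$ and $\Lambda$. The constants $P,\Lambda,Q,N$ are positive, and are called $P_U,P_J,\sigma_S^2,\sigma^2$ in~\cite{bdp14}. Logarithms are natural. We write
\[
\C(x)=\tfrac12\log(1+x),\qquad C_0=\C\Big(\frac PN\Big),\qquad C_J=\C\Big(\frac P{N+\Lambda}\Big).
\]

A user strategy is a conditional law of $(U,X)$ given $S$ with $\|X\|^2\le nP$ almost surely. Here $U$ is an auxiliary variable in a standard Borel space, with $I(U;S)<\infty$.

\begin{definition}
A jammer with $K$ seeds consists of measurable maps $f_1,\dots,f_K:\R^n\to\R^n$ and a random variable $\Theta\in\{1,\dots,K\}$ independent of $(S,U,X,Z)$. It sends $J=f_\Theta(S)$, and must satisfy $\E\|J\|^2\le n\Lambda$. It is \emph{blind} if the maps are constant.
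\end{definition}

\subsection{The Games}
As in~\cite{bdp14}, the utility is $I(U;Y)-I(U;S)$ in the Costa game and $I(X;Y|S)$ in the SI game. The first never exceeds the second, and without a restriction on the seed both games have value $C_J$~\cite{bdp14}.

The jammer announces its maps and the law of $\Theta$, and the user responds. Accordingly, the \emph{value} for a class of jammers is
\[
\lim_{n\to\infty}\ \frac1n\ \inf_{\text{jammer}}\ \sup_{\text{user}}\ \text{utility}.
\]
We make no claim about the opposite order of play. We consider three values, and show that the limits exist:
\begin{itemize}
\item $V_{SI}(\rho)$, for the SI game with at most $e^{n\rho}$ seeds;
\item $V_{A}(K)$, for the Costa game with $K$ seeds, where $K$ does not depend on $n$;
\item $V_{B}(\rho)$, for the Costa game with a blind jammer and at most $e^{n\rho}$ seeds.
\end{itemize}

\subsection{Some Known Results}
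We use the conditional entropy power inequality and the following three facts.

\emph{Dirty paper coding}~\cite{costa,cl}. Let $X\sim\mathcal N(0,pI)$ be independent of $(D,F)$, where $\E\|D\|^2<\infty$ and $\E\|F\|^2\le nx$. Put $\alpha=p/(p+x)$ and $U=X+\alpha D$. Then
\begin{equation}\label{eq:dpc}
I(U;X+D+F)-I(U;D)\ \ge\ h(X)-h\big((1-\alpha)X-\alpha F\big)\ \ge\ n\C(p/x).
\end{equation}

\emph{Strong functional representation}~\cite{le}. If $I(U;V)<\infty$, there is a variable $W$ independent of $V$ such that $U$ is a function of $(V,W)$ and $H(U|W)\le I(U;V)+\log(1+I(U;V))+4$. Since $I(W;Y)\ge I(U;Y)-H(U|W)$ for any $Y$, we get
\begin{equation}\label{eq:sfrl}
I(W;Y)\ge I(U;Y)-I(U;V)-\log(1+I(U;V))-4 .
\end{equation}

\emph{Concavity of entropy power}~\cite{costa85}. If $\E\|J\|^2<\infty$ and $G\sim\mathcal N(0,I)$ is independent of $J$, then
\begin{equation}\label{eq:nuJ}
\nu_J(z)=\frac1{2\pi e}\exp\Big(\frac2n h(J+\sqrt z\,G)\Big)
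\end{equation}
is concave in $z>0$.

We also need a routine truncation estimate.

\begin{lemma}\label{lem:trunc}
Let $Z$ be independent of $(U,V,A,A')$. Suppose $\E\|A\|^2\le nc$ and $\delta=\Pr(A\ne A')$. Then
\[
I(U;A+Z|V)\le I(U;A'+Z|V)+2\log2+n\delta\,\C\big(c/(\delta N)\big).
\]
\end{lemma}
\begin{proof}
Conditioning on the indicator of $\{A\ne A'\}$ changes each mutual information by at most $\log 2$. The event $\{A=A'\}$ contributes equally to both. Given $\{A\ne A'\}$, the second moment of $A$ is at most $nc/\delta$, so the mutual information is at most $n\C(c/(\delta N))$.
\end{proof}

In lower bounds we may therefore use an input with i.i.d.\ centred Gaussian components of variance less than $P$. Replacing it by $0$ when $\|X\|^2>nP$ costs $o(n)$ in either game, uniformly over jammers. We do this without further comment.

\section{The Main Results}\label{sec:main}
We begin with the benchmark.

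\begin{theorem}\label{thm:si}
For $\rho\ge0$, and whether or not the jammer is blind,
\[
V_{SI}(\rho)=\C\Big(\frac{P}{\min\{N+\Lambda,\ Ne^{2\rho}\}}\Big).
\]
\end{theorem}

In particular, a bounded seed is worthless in the SI game. The Costa game is very different.

\begin{theorem}\label{thm:aware}
For every $K\ge1$ and every state power $Q>0$,
\begin{equation}\label{eq:aware}
V_A(K)=\max_{0\le p\le P}\Big[\C\Big(\frac{P-p}{p+N+\Lambda}\Big)+\frac1K\,\C\Big(\frac pN\Big)\Big].
\end{equation}
This equals $C_J$ if and only if $K\ge1+\Lambda/N$.
\end{theorem}

The result for a blind jammer needs some notation. Let
\[
\mathcal P=\{(p,b):\ p\ge0,\ p+(1-b)^2Q\le P\}.
\]
A triple $\theta=(p,b,a)$ with $(p,b)\in\mathcal P$, $p>0$ and $a\in\R$ describes the Gaussian strategy
\begin{equation}\label{eq:gauss}
X+S=X_0+bS,\qquad U=X_0+aS,
\end{equation}
where $X_0\sim\mathcal N(0,pI)$ is independent of $S$. In the absence of jamming, the variance of an output symbol and its variance given $U$ are
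\[
y=N+p+b^2Q,\qquad d=N+\frac{(b-a)^2pQ}{p+a^2Q}.
\]
Let $\mathcal L_\rho$ be the set of concave functions $\nu$ on $[0,\infty)$ with
\[
z\le\nu(z)\le\min\{z+\Lambda,\ e^{2\rho}z\},
\]
and put
\[
u(\theta,\nu)=\frac12\log\frac{\nu(y)}{\nu(d)}-\C\Big(\frac{a^2Q}p\Big),\qquad \Psi(\nu)=\sup_\theta u(\theta,\nu).
\]

\begin{theorem}\label{thm:blind}
For every $\rho\ge0$ and $Q>0$,
\[
V_B(\rho)=\inf_{\nu\in\mathcal L_\rho}\Psi(\nu).
\]
\end{theorem}

Here $\nu$ is the jammer's entropy power profile~\eqref{eq:nuJ}. The proof realises a piecewise linear $\nu$ by a sum of codebooks, one for each corner. For a strong state one codebook suffices. Define
\[
\Phi(\lambda)=\max_{(p,b)\in\mathcal P}\Big[\C\Big(\frac pN\Big)+\C\Big(\frac\lambda y\Big)\Big].
\]

\begin{corollary}\label{cor:explicit}
For every $Q>0$,
\begin{equation}\label{eq:explicit}
\max\{C_J,\ C_0-\rho\}\ \le\ V_B(\rho)\ \le\ \min_{0\le\lambda\le\Lambda}\max\Big\{\C\Big(\frac P{N+\lambda}\Big),\ \Phi(\lambda)-\rho\Big\}.
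\end{equation}
The upper bound is exact if $Q\ge(P+N+\Lambda)^2/P$. As $Q\to\infty$, $V_B(\rho)$ tends to the lower bound.
\end{corollary}

\begin{corollary}\label{cor:threshold}
We have $V_B(\rho)<V_{SI}(\rho)$ for $0<\rho<\C(\Lambda/N)$, and equality for all other $\rho\ge 0$. The threshold $\rho^*=\inf\{\rho:V_B(\rho)=C_J\}$ satisfies
\[
C_0-C_J\le\rho^*\le\Phi(\Lambda)-C_J<\C(\Lambda/N),
\]
and $\rho^*=\Phi(\Lambda)-C_J$ if $Q\ge(P+N+\Lambda)^2/P$.
\end{corollary}

For example, let $P=\Lambda=N$. To hold the user to $C_J$, the jammer needs $0.5$ bit per symbol in the SI game. In the Costa game, a blind jammer needs about $0.21$ bit per symbol when $Q$ is large, and a jammer who knows the state needs one bit in all.

\section{Analysis of the Games}\label{sec:analysis}
\subsection{The Side Information Game}
\begin{proof}[Proof of Theorem~\ref{thm:si}]
Put $\lambda=\min\{\Lambda,N(e^{2\rho}-1)\}$. For any jammer, $h(J+Z|S)\le h(Z)+n\rho$. Together with the power constraint, this gives $h(J+Z|S)\le\frac n2\log2\pi e(N+\lambda)$. Let $X\sim\mathcal N(0,pI)$ be independent of $S$, with $p<P$. The conditional entropy power inequality gives
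\[
I(X;Y|S)=h(X+J+Z|S)-h(J+Z|S)\ge n\C\big(p/(N+\lambda)\big).
\]
Letting $p\to P$ proves the lower bound.

For the upper bound, take $J=0$ if $\lambda=0$. Otherwise fix $0<R<\C(\lambda/N)\le\rho$. Let $J$ be uniform on a code of rate $R$ and power at most $\lambda$ whose error probability in the noise $Z$ tends to zero. Subtract its mean. This jammer is blind, and Fano's inequality gives $h(J+Z)\ge h(Z)+nR-o(n)$. Hence every user strategy has
\[
I(X;Y|S)\le\tfrac n2\log\frac{P+\lambda+N}{N}-nR+o(n).
\]
Now let $R\to\C(\lambda/N)$.
\end{proof}

\subsection{The Costa Game with a Jammer Who Knows the State}
We first give a strategy for the user, and then one for the jammer.

\begin{lemma}\label{lem:awareuser}
Against any jammer with $K$ seeds, the user attains the right side of~\eqref{eq:aware} per symbol, up to a term that vanishes uniformly as $n\to\infty$.
\end{lemma}
\begin{proof}
Number the seeds so that $\Pr(\Theta=1)\ge1/K$. Then $\E\|f_1(S)\|^2\le nK\Lambda$. Let $X=X_1+X_2$, where the summands are white Gaussian vectors, independent of each other and of $S$, with variances $P_1,P_2>0$ and $P_1+P_2<P$. Put
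\[
U_1=X_1+\frac{P_1}{P_1+P_2+N+\Lambda}\,S,\qquad
U_2=X_2+\frac{P_2}{P_2+N}\big(S+X_1+f_1(S)\big).
\]
Let $Y_1$ be the output when $\Theta=1$. Two applications of~\eqref{eq:dpc} give
\[
I(U_1;Y)-I(U_1;S)\ge n\C\Big(\frac{P_1}{P_2+N+\Lambda}\Big),\qquad
I(U_2;Y_1)-I(U_2;S,X_1)\ge n\C\Big(\frac{P_2}N\Big).
\]
Represent $U_2$ as a function of $(S,X_1,W)$, with $W$ independent of $(S,X_1)$. Since $I(U_2;S,X_1)=O(n)$, inequality~\eqref{eq:sfrl} gives $I(W;Y_1)\ge n\C(P_2/N)-O(\log n)$.

Take $U=(U_1,W)$. Then $I(U;S)=I(U_1;S)$. As $U_1$, $W$ and $\Theta$ are independent,
\begin{align*}
I(U;Y)+\log K&\ge I(U_1;Y|\Theta)+I(W;Y|U_1,\Theta)\\
&\ge I(U_1;Y)+\tfrac1K I(W;Y_1).
\end{align*}
Combine these bounds, and let $(P_1,P_2)$ approach $(P-p,p)$.
\end{proof}

\begin{lemma}\label{lem:awarejam}
Let $K\ge2$, $0<\lambda\le\Lambda$, $0<\tau\le N$ and $\Delta>0$. For every $n$ there is a jammer with $K$ seeds against which the utility per symbol is at most
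\begin{equation}\label{eq:awarejam}
\frac12\log\big((\sqrt P+\Delta)^2+\lambda+N\big)-\frac1{2K}\log(K\tau)-\frac{K-1}{2K}\log\frac{K(\lambda+N-\tau)}{K-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $S_\Delta=\Delta\lfloor S/\Delta\rfloor$, componentwise. Apply to each $S_i$ its conditional distribution function given $(S_\Delta)_i$. The result is uniform on $(0,1)$ and independent of $S_\Delta$. Split its binary digits into $K-1$ independent uniform variables, and map these to standard Gaussians. This produces standard Gaussian vectors $G=(G_1,\dots,G_{K-1})$ that are functions of $S$, independent of each other, and jointly independent of $S_\Delta$.

Let $v_1,\dots,v_K\in\R^{K-1}$ be the unit vectors of a regular simplex centred at $0$. The jammer takes $\Theta$ uniform and
\[
f_k(S)=\sqrt\lambda\,\sum_jv_{kj}G_j .
\]

Fix a user strategy. Put $X'=X+S-S_\Delta$ and $\tilde U=(U,S_\Delta)$, so that $\|X'\|\le\sqrt n(\sqrt P+\Delta)$. Let $G'_0,\dots,G'_{K-1}$ be fresh standard Gaussian vectors, and set
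\[
Y_k'=X'+f_k(S)+\sqrt\tau\,G_0'+\sqrt{N-\tau}\sum_{j\ge1}v_{kj}G_j'.
\]
Then $(U,S_\Delta,Y_k')$ has the law of $(U,S_\Delta,Y-S_\Delta)$ given $\Theta=k$. We have
\[
I(U;Y)\le I(U;S_\Delta)+I(U;Y|S_\Delta,\Theta),\qquad I(U;S)\ge I(U;S_\Delta)+I(\tilde U;G),
\]
where the second bound uses the independence of $G$ and $S_\Delta$. Therefore
\begin{equation}\label{eq:aw1}
I(U;Y)-I(U;S)\le\frac1K\sum_k\big[h(Y_k')-h(Y_k'|\tilde U)\big]-I(\tilde U;G).
\end{equation}
Since $\sum_kf_k=0$, the cross terms between $X'$ and $f_k$ cancel on averaging over $k$. So
\begin{equation}\label{eq:aw2}
\frac1K\sum_kh(Y_k')\le\frac n2\log2\pi e\big((\sqrt P+\Delta)^2+\lambda+N\big).
\end{equation}
An orthogonal transformation takes $(Y_1',\dots,Y_K')$ to $\sqrt K(X'+\sqrt\tau G_0')$ together with
\[
H_j=\sqrt{\tfrac K{K-1}}\big(\sqrt\lambda\,G_j+\sqrt{N-\tau}\,G_j'\big),\qquad1\le j\le K-1.
\]
Write $H=(H_j)_j$. Then $I(\tilde U;H)\le I(\tilde U;G)$, and $G_0'$ is independent of $(X',H,\tilde U)$. Hence
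\begin{align*}
\sum_kh(Y_k'|\tilde U)&\ge h(H|\tilde U)+h\big(\sqrt{K\tau}\,G_0'\big)\\
&\ge\frac{n(K-1)}2\log\frac{2\pi eK(\lambda+N-\tau)}{K-1}-I(\tilde U;G)+\frac n2\log(2\pi eK\tau).
\end{align*}
Substitute this and~\eqref{eq:aw2} in~\eqref{eq:aw1}. The total coefficient of $I(\tilde U;G)$ is $1/K-1<0$, so that term can be dropped.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aware}]
Lemma~\ref{lem:awareuser} gives the lower bound. For $K=1$, the jammer $J=0$ gives the upper bound $C_0$, which is the expression in~\eqref{eq:aware} at $p=P$. For $K\ge2$, let $\Delta\to0$ in~\eqref{eq:awarejam} and distinguish two cases.

If $\Lambda\le(K-1)N$, take $\lambda=\Lambda$ and $\tau=(\Lambda+N)/K$. The bound becomes $C_J$, which is the expression in~\eqref{eq:aware} at $p=0$.

Otherwise take $\lambda=\min\{\Lambda,(K-1)(P+N)\}$ and $\tau=N$. With $p=\lambda/(K-1)-N\in(0,P]$, the bound becomes
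\[
\C\Big(\frac{P-p}{p+N+\lambda}\Big)+\frac1K\C\Big(\frac pN\Big).
\]
Either $\lambda=\Lambda$ or $p=P$, so this is the expression in~\eqref{eq:aware} at $p$.

Finally, the derivative of that expression at $p=0$ is $\frac1{2KN}-\frac1{2(N+\Lambda)}$. It is positive when $K<1+\Lambda/N$, and then $V_A(K)>C_J$.
\end{proof}

\subsection{The Costa Game with a Blind Jammer}
We start with some elementary observations. A concave function that stays above $z$ has all slopes at least $1$. Thus every $\nu\in\mathcal L_\rho$ has slopes in $[1,e^{2\rho}]$, and $\nu(z)-z$ is nondecreasing. Also
\[
N\le d\le y\le y_{\max}:=N+(\sqrt P+\sqrt Q)^2,
\]
so $\Psi$ is continuous under uniform convergence on $[N,y_{\max}]$.

For $x\ge0$ we have $(d+x)(1+a^2Q/p)=(N+x)(1+a^2Q/p)+(b-a)^2Q$. Minimizing this quadratic in $a$ gives
\begin{equation}\label{eq:identity}
\frac12\log\frac{y+x}{d+x}-\C\Big(\frac{a^2Q}p\Big)\le\C\Big(\frac p{N+x}\Big),\qquad\text{with equality at }a=\frac{bp}{p+N+x}.
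\end{equation}

\begin{lemma}\label{lem:blinduser}
The lower limit in the definition of $V_B(\rho)$ is at least $\inf_{\mathcal L_\rho}\Psi$.
\end{lemma}
\begin{proof}
For a blind jammer, the function $\nu_J$ in~\eqref{eq:nuJ} is concave and at least $z$. The power constraint gives $\nu_J(z)\le z+\Lambda$, and $H(J)\le n\rho$ gives $\nu_J(z)\le e^{2\rho}z$. So $\nu_J\in\mathcal L_\rho$, with $\nu_J(0)=0$.

Under the strategy~\eqref{eq:gauss}, $X+S+Z$ is white Gaussian with variance $y$. It is also a multiple of $U$ plus white Gaussian noise of variance $d$ that is independent of $U$. Since $J$ is independent of all these vectors, the utility is exactly $n\,u(\theta,\nu_J)$.

Given any sequence of blind jammers with $n\to\infty$, pass to a subsequence along which $\nu_J$ converges locally uniformly to some $\nu\in\mathcal L_\rho$. Choose $\theta$ with $u(\theta,\nu)$ close to $\Psi(\nu)$ and $p+(1-b)^2Q<P$, and apply Lemma~\ref{lem:trunc}.
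\end{proof}

For the converse we need codebooks whose Fourier transforms imitate a Gaussian. Let $\gamma_q$ denote the law $\mathcal N(0,qI)$.

\begin{lemma}\label{lem:bias}
Fix $q,r>0$. For all large $n$ there is a symmetric probability measure $\mu$ on at most $2\lceil e^{nr}\rceil$ points of $\R^n$ such that
\[
\int\|x\|^2d\mu\le n(q+n^{-1/3}),\qquad \sup_{\|\xi\|\le n}|\hat\mu(\xi)-\hat\gamma_q(\xi)|\le2n^2e^{-nr/2}.
\]
\end{lemma}
\begin{proof}
Draw $M=\lceil e^{nr}\rceil$ independent points $g_i$ from $\gamma_q$, and put mass $1/(2M)$ on each of $\pm g_i$. The moment bound holds with probability tending to one, by Chebyshev's inequality. When it holds, $\hat\mu-\hat\gamma_q$ is $n$-Lipschitz for large $n$.

Now $\hat\mu(\xi)=M^{-1}\sum_i\cos\langle\xi,g_i\rangle$. By Hoeffding's inequality, it differs from $\hat\gamma_q(\xi)$ by more than $n^2M^{-1/2}$ with probability at most $2e^{-n^4/2}$. The ball $\|\xi\|\le n$ has an $M^{-1/2}$-net of size $e^{O(n^2)}$. A union bound over the net finishes the proof.
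\end{proof}

\begin{lemma}\label{lem:blindjam}
For every $\nu\in\mathcal L_\rho$, the upper limit in the definition of $V_B(\rho)$ is at most $\Psi(\nu)$.
\end{lemma}
\begin{proof}
If $\rho=0$, then $\nu(z)=z$ and $\Psi(\nu)=C_0$ by~\eqref{eq:identity}, so $J=0$ will do. Assume $\rho>0$.

\emph{The jammer.} Interpolate $\nu$ linearly on a fine grid in $[0,y_{\max}]$, continue it with slope $1$, and mix in a small multiple of the function $z$. By continuity of $\Psi$, it is enough to treat the resulting functions. They have the form
\[
\nu(z)=\min_{0\le l\le L}s_l(z+\lambda_l),\qquad 1=s_0<\dots<s_L<e^{2\rho},\qquad\Lambda>\lambda_0>\dots>\lambda_L=0,
\]
where lines $l-1$ and $l$ meet at a corner $z_l$, and $z_1>\dots>z_L>0$. For $1\le l\le L$ put
\[
q_l=\lambda_{l-1}-\lambda_l,\qquad r_l=\frac12\log\frac{s_l}{s_{l-1}}=\C\Big(\frac{q_l}{z_l+\lambda_l}\Big).
\]
Let $\mu_l$ be given by Lemma~\ref{lem:bias} for $(q_l,r_l)$. The jammer sends $J=J_1+\dots+J_L$, with independent $J_l\sim\mu_l$. Since $\sum_l r_l<\rho$ and $\sum_l q_l<\Lambda$, it is admissible for large $n$.

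For $A\subseteq\{1,\dots,L\}$, write $r_A=\sum_{l\in A}r_l$ and $x_A=\sum_{l\notin A}q_l$. One may think of the layers in $A$ as decoded, and of the others as noise.

\begin{claim}\label{cl:layers}
For all $A$ and all $z>0$, we have $r_A+\frac12\log(z+x_A)\ge\frac12\log\nu(z)$.
\end{claim}
\emph{Proof:}
Put $r_l'=\C(q_l/(z+\lambda_l))$. Since $\lambda_l\ge\sum_{m>l,\,m\notin A}q_m$, telescoping gives $\sum_{l\notin A}r_l'\le\C(x_A/z)$. Suppose $z$ lies on piece $j$ of $\nu$. Then $r_l\le r_l'$ for $l\le j$, and $r_l\ge r_l'$ for $l>j$. Hence
\[
r_A+\C(x_A/z)\ge\sum_l\min\{r_l,r_l'\}=\frac12\log s_j+\frac12\log\frac{z+\lambda_j}z=\frac12\log\frac{\nu(z)}z.
\]
\hfill$\square$

\emph{Reduction of the user strategy.} Fix a strategy with positive utility. Then $I(U;S)<I(U;Y)=O(n)$. By~\eqref{eq:sfrl}, the utility is at most $I(W;Y)+O(\log n)$ for some $W$ that is independent of $S$, with $(W,S,X)$ independent of $(J,Z)$. It remains to bound $I(W;Y)$.

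Fix $0<\eta<\min\{N,Q\}/2$. Below, the constants in $O(\eta)$ depend only on $P,Q,N,\Lambda$. The $o(\cdot)$ terms may depend on $\eta$ and $\nu$, but not on the user strategy or on the value of $W$.

Put $T=X+S$, and define an index $\Gamma$ as follows. If $|\|S\|^2/n-Q|>\eta$, let $\Gamma=0$. Otherwise let
\[
\hat b=\langle T,S\rangle/\|S\|^2,\qquad\hat p=\|T-\hat bS\|^2/n.
\]
The power constraint gives $\hat p+(1-\hat b)^2\|S\|^2/n\le P$, so $(\hat p,\hat b)$ is within $O(\eta)$ of $\mathcal P$. Let $\Gamma$ be its nearest point in a fixed finite $\eta$-net of $\mathcal P$ whose points all have $p>0$. On the event $\Gamma=(p,b)$, with $t=p+b^2Q$, we have
\begin{equation}\label{eq:gram}
\|T\|^2/n=t+O(\eta),\qquad\langle T,S\rangle/n=bQ+O(\eta).
\end{equation}

Fix a net point $(p,b)$ and a value $w$ of $W$. Let $m$ be the measure $\Pr(T\in\cdot\,,\ \Gamma=(p,b)\mid W=w)$, and put
\[
B(x)=\frac12\log\frac{2\pi e\,x(t+x)}{p+x}.
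\]

\begin{claim}\label{cl:flat}
For $N/2\le x\le N+\Lambda$, the measure $m*\gamma_x$ is the sum of a measure of mass $o(1)$ and a measure with density at most $e^{-n(B(x)-O(\eta))}$.
\end{claim}
\emph{Proof:}
Let $G\sim\gamma_x$ be independent of everything else. Put $\kappa=bQ/(t+x)$ and $v=Q(p+x)/(t+x)$. By~\eqref{eq:gram} and Chebyshev's inequality, outside an event of probability $o(1)$, the event $\Gamma=(p,b)$ implies
\[
\|G\|^2\ge n(x-\eta),\qquad\|S-\kappa(T+G)\|^2\le n(v+O(\eta)).
\]
Restrict to the event that $\Gamma=(p,b)$ and both inequalities hold. Given $W=w$, the state still has law $\gamma_Q$, and on this event $\|S\|^2\ge n(Q-\eta)$. So the restricted joint density of $(S,T+G)$ is at most
\[
(2\pi eQ)^{-n/2}(2\pi ex)^{-n/2}e^{nO(\eta)}.
\]
For a given value of $T+G$, the state is confined to a ball of volume at most $(2\pi ev)^{n/2}e^{nO(\eta)}$. Integrating over that ball proves the claim. \hfill$\square$

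Let $f$ be the density of $m*\gamma_N*\mu_1*\dots*\mu_L$. This is the law of $Y$ given $W=w$, restricted to the event $\Gamma=(p,b)$. Define
\[
B^*=\min_A\,[\,r_A+B(N+x_A)\,].
\]

\begin{claim}\label{cl:entropy}
We have $-\int f\log f\ge n\,(B^*-O(\eta))\int f-o(n)$.
\end{claim}
\emph{Proof:}
Write $\mu_l=\gamma_{q_l}+e_l$. Let $e_A$ be the convolution of the signed measures $e_l$ with $l\in A$, where $e_\emptyset$ is the unit mass at $0$. Expanding the product gives
\[
f=\sum_A\gamma_\eta*e_A*\big(m*\gamma_{N-\eta+x_A}\big).
\]
By Claim~\ref{cl:flat}, the bracket is a density $g_A$ plus a measure of mass $o(1)$. Since $\int g_A\le1$ and $B$ is Lipschitz,
\[
\|g_A\|_2^2\le\|g_A\|_\infty\le e^{-n(B(N+x_A)-O(\eta))}.
\]
The total variation of $e_A$ is at most $2^L$. Using Lemma~\ref{lem:bias} for $\|\xi\|\le n$, and $\hat\gamma_\eta(\xi)\le e^{-\eta n^2/2}$ elsewhere, we get
\[
\sup_\xi|\hat\gamma_\eta\hat e_A|^2\le e^{-nr_A+o(n)}.
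\]
Plancherel's theorem now gives, for every $A$ and all large $n$,
\[
\|\gamma_\eta*e_A*g_A\|_2^2\le e^{-n(B^*-c\eta)},
\]
where $c$ depends only on $P,Q,N,\Lambda$.

The set $\mathcal A=\{f>e^{-n(B^*-2c\eta)}\}$ has volume at most $e^{n(B^*-2c\eta)}$. By the Cauchy--Schwarz inequality,
\[
\int_{\mathcal A}f\le2^L\big(e^{-nc\eta/2}+2^Lo(1)\big)=o(1).
\]
Off $\mathcal A$ we have $-\log f\ge n(B^*-2c\eta)$. On $\mathcal A$ we use $f\le(2\pi N)^{-n/2}$. The claim follows. \hfill$\square$

\emph{Completion of the proof.} Let $\pi=\Pr(\Gamma=(p,b))$. Normalizing $f$ changes $-\int f\log f$ by at most $1/e$. Averaging Claim~\ref{cl:entropy} over $w$ therefore gives
\begin{equation}\label{eq:lowh}
\pi\,h(Y|W,\Gamma=(p,b))\ge\pi n(B^*-O(\eta))-o(n).
\end{equation}
For each $l$, the layers $J_1,\dots,J_l$ have total entropy at most $\frac n2\log s_l+O(1)$. The other layers are centred, and have total power at most $\lambda_l+o(1)$. By~\eqref{eq:gram}, $T+Z$ has power $y+O(\eta)$ given $\Gamma=(p,b)$. Choosing the best $l$, we obtain
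\begin{equation}\label{eq:uph}
h(Y|\Gamma=(p,b))\le\frac n2\log2\pi e\,\nu(y)+nO(\eta)+o(n).
\end{equation}

Let $A$ attain the minimum in $B^*$, and let $\theta=(p,b,a)$ with $a=bp/(p+N+x_A)$. By the equality case of~\eqref{eq:identity} and Claim~\ref{cl:layers},
\[
B^*=r_A+\frac12\log2\pi e(d+x_A)+\C\Big(\frac{a^2Q}p\Big)\ge\frac12\log2\pi e\,\nu(d)+\C\Big(\frac{a^2Q}p\Big).
\]
Together with~\eqref{eq:lowh} and~\eqref{eq:uph}, this yields
\[
\pi\,I(W;Y|\Gamma=(p,b))\le\pi n\big(\Psi(\nu)+O(\eta)\big)+o(n).
\]
The event $\Gamma=0$ has probability $o(1)$, so it contributes $o(n)$ to $I(W;Y|\Gamma)$, as in the proof of Lemma~\ref{lem:trunc}. The number of values of $\Gamma$ does not depend on $n$. Hence
\[
I(W;Y)\le H(\Gamma)+I(W;Y|\Gamma)\le n\big(\Psi(\nu)+O(\eta)\big)+o(n).
\]
This bound also covers strategies with nonpositive utility, since $\Psi(\nu)\ge0$ (take $a=0$). Let $n\to\infty$ and then $\eta\to0$.
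\end{proof}

Lemmas~\ref{lem:blinduser} and~\ref{lem:blindjam} prove Theorem~\ref{thm:blind}. We now derive its corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Let $\nu\in\mathcal L_\rho$. Since $\nu(z)-z$ is nondecreasing and at most $\Lambda$, and $d\le y$, we have
\[
\frac{\nu(y)}{\nu(d)}\ge\frac{y+\Lambda}{d+\Lambda}.
\]
We also have $\nu(y)/\nu(d)\ge e^{-2\rho}y/d$. Take $(p,b)=(P,1)$, and use the equality case of~\eqref{eq:identity} with $x=\Lambda$ and with $x=0$. This gives the lower bound in~\eqref{eq:explicit}.

For the upper bound take $\nu(z)=\min\{z+\lambda,e^{2\rho}z\}$, so that $\nu(y)\le y+\lambda$. If $\nu(d)=d+\lambda$, then~\eqref{eq:identity} gives $u(\theta,\nu)\le\C(P/(N+\lambda))$. If $\nu(d)=e^{2\rho}d$, it gives $u(\theta,\nu)\le\C(p/N)+\C(\lambda/y)-\rho\le\Phi(\lambda)-\rho$.

Now suppose $Q\ge(P+N+\Lambda)^2/P$. Every point of $\mathcal P$ has
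\[
y\ge y_{\min}:=N+(\sqrt Q-\sqrt P)^2\ge N+(N+\Lambda)^2/P.
\]
Given any $\nu\in\mathcal L_\rho$, put $\lambda=\nu(y_{\min})-y_{\min}\in[0,\Lambda]$. Then $\nu(y)\ge y+\lambda$ for every $\theta$. Choosing $a=bp/(p+N)$ and using $\nu(d)\le e^{2\rho}d$, we get $\Psi(\nu)\ge\Phi(\lambda)-\rho$.

Next choose $(p,b)=(P,1)$ and $a=P/(P+N+\lambda)$. Then
\[
d\le N+P(1-a)^2/a^2=N+(N+\lambda)^2/P\le y_{\min}.
\]
So $\nu(d)\le d+\lambda$, and $\Psi(\nu)\ge\C(P/(N+\lambda))$. The upper bound in~\eqref{eq:explicit} is therefore exact.

Finally, $\Phi(\Lambda)\le C_0+\C(\Lambda/y_{\min})$, which tends to $C_0$ as $Q\to\infty$. Taking $\lambda=\Lambda$ in~\eqref{eq:explicit} gives the stated limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For $\lambda>0$ we have
\begin{equation}\label{eq:strict}
\Phi(\lambda)-\C(\lambda/N)=\max_{\mathcal P}\frac12\log\frac{p+N+\lambda(p+N)/y}{N+\lambda}<\C\Big(\frac P{N+\lambda}\Big).
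\end{equation}
Indeed $p\le P$ and $y\ge p+N$, and these cannot both be equalities, because $p=P$ forces $b=1$. The inequality is strict by compactness of $\mathcal P$.

Let $0<\rho<\C(\Lambda/N)$ and $\lambda'=N(e^{2\rho}-1)<\Lambda$, so that $V_{SI}(\rho)=\C(P/(N+\lambda'))$. By~\eqref{eq:strict} and continuity, both terms in the upper bound of~\eqref{eq:explicit} are less than $V_{SI}(\rho)$ when $\lambda$ is slightly larger than $\lambda'$. At $\rho=0$, both values equal $C_0$.

The bounds on $\rho^*$ follow from~\eqref{eq:explicit} and~\eqref{eq:strict} with $\lambda=\Lambda$. They show that both values equal $C_J$ for $\rho\ge\C(\Lambda/N)$. When the upper bound in~\eqref{eq:explicit} is exact, $V_B(\rho)=C_J$ forces $\lambda=\Lambda$, and hence $\rho\ge\Phi(\Lambda)-C_J$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined the values of the Costa and SI games against a jammer with a public strategy and a limited secret seed. The equality of the two games, and the jammer's indifference to the state, both depend on its having enough randomness. Against a blind jammer, the games agree only when the seed rate is zero or at least $\frac12\log(1+\Lambda/N)$. In the Costa game, exact knowledge of the state reduces the randomness needed for full damage from a linear number of bits to a constant.

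Two questions remain. The jammer of Theorem~\ref{thm:aware} reads the state with unlimited precision, and we have not determined the value when both its seed and its resolution are limited. For a weak state, we have not reduced the variational formula of Theorem~\ref{thm:blind} to a closed form.

\end{document}
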